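# SHARP BOUNDS ON THE JOINT FAILURE PROBABILITY OF TYPE-II HARQ UNDER MAXIMUM-LIKELIHOOD DECODING IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resource allocation for Type-II Hybrid Automatic Repeat reQuest (HARQ) commonly replaces the probability $q_l$ that the first $l$ decoding attempts all fail with the larger probability $\pi_l$ that the $l$th attempt fails. We ask how large $\pi_l/q_l$ can be. Assuming equiprobable packets, Maximum-Likelihood (ML) decoding, Gaussian noise and fading known to the receiver, we prove that $\pi_l\le 2^{l-1}q_l$ for every code, constellation, fading law and Signal-to-Noise Ratio (SNR), incremental redundancy included. For Chase combining with independent and identically distributed (i.i.d.) rounds and an additive decoding metric, the factor drops to $l$. Neither constant can be lowered.

## 1. INTRODUCTION

A Type-II HARQ receiver combines all it has received and tries to decode after each round. Whether it uses Chase Combining (CC-HARQ) or Incremental Redundancy (IR-HARQ), its goodput is governed by the joint failure probabilities $q_l$. These are hard to compute, since successive attempts share their data. The marginal probability $\pi_l\ge q_l$ is an ordinary packet error rate, so it is used instead. This substitution is safe, but it ignores the packets that are decoded correctly in an early round and would have been decoded wrongly later. Indeed, $q_l$ is the error probability of a list decoder with up to $l$ guesses, and list decoding can be far more reliable than unique decoding. It is therefore natural to ask whether some code makes $q_l$ much smaller than $\pi_l$.

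The substitution appears at least as early as [1], and conditional error rates of retransmissions are studied in [2, 3]. In [4], it is the first step towards a geometric program for power and bandwidth allocation in Orthogonal Frequency Division Multiple Access (OFDMA) networks. Its tightness is asserted there with reference to [5], but its cost is not bounded. The closest work is [6], which shows that the product $\pi_1\cdots\pi_l$ can severely underestimate $q_l$. It also proves, for CC-HARQ with given per-round SNRs, that the joint and marginal *pairwise* error probabilities differ by a factor of at most $2^{l-1}$. However, that result concerns two codewords. Carrying it to a code through the union bound loses a factor that grows with the size of the code.

*Our main contribution is to prove that, under ML decoding in Gaussian noise, the factor $2^{l-1}$ holds for the exact error probabilities of every code, including IR-HARQ.* The extension cannot be made one transmitted codeword at a time, because the inequality is then false. We also obtain the factor $l$ for CC-HARQ with i.i.d. rounds and an additive metric, and the high-SNR value of $\pi_l/q_l$ for a class of binary linear codes. Finally, we bound the power lost by the algorithm of [4], given the accuracy of its fitted error curves and up to a relaxation of its power caps.

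## 2. SYSTEM MODEL

A link carries a packet $w$, uniform on $\{1,\dots,M\}$, in at most $L$ rounds. After round $t$, the receiver forms a decision $\hat w_t$ from the first $t$ observations. Decisions are defined for every $t$, whether or not the protocol has stopped, and ties go to the smallest index. Let $\mathcal E_t=\{\hat w_t\neq w\}$ and define

$$\pi_l\overset{\text{def}}{=}\mathbb P\{\mathcal E_l\},\qquad q_l\overset{\text{def}}{=}\mathbb P\{\mathcal E_1\cap\dots\cap\mathcal E_l\}.$$

With perfect error detection, a link using $m$ bits per symbol, initial code rate $R$ and a fraction $\gamma$ of the band has goodput [4, 5]

$$\eta=mR\gamma\,\frac{1-q_L}{1+\sum_{l=1}^{L-1}q_l}.\tag{1}$$

We consider two settings.

**Setting A.** The observations are $Y_t=H_tX_t(w)+Z_t$ and decoding is ML. The noise is white Gaussian, independent across rounds and of $w$. The signals $X_t(\cdot)$ are arbitrary fixed functions of the packet. The matrices $H_t$ have any joint law, are independent of the packet and the noise, and are known to the receiver. This covers CC-HARQ and IR-HARQ with any code and constellation. It covers Bit Interleaved Coded Modulation (BICM) decoding when the latter is ML, as with BPSK or Gray-mapped QPSK.

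**Setting B.** Given $w$, the observations $O_1,O_2,\dots$ (channel states included) are i.i.d. The decision $\hat w_l$ maximizes $\sum_{t\le l}\mathsf d(O_t,i)$ over $i$, for some real-valued metric $\mathsf d$. This covers CC-HARQ with addition of the bit metrics, for any constellation.

Below, $\phi$ is the standard Gaussian density and $u_+=\max\{u,0\}$.

## 3. JOINT FAILURE PROBABILITY ASSUMING ML DECODING

Fix $l\ge2$ and work in Setting A. After conditioning on the fading and rescaling, $Y_t=S_t(w)+Z_t$ with $Z_t$ a standard real Gaussian vector. For the moment, we allow any positive prior on $w$ and take maximum a posteriori decisions. We also assume $S_t(i)\ne S_t(j)$ for all $t$ and $i\neq j$, so that ties have probability zero.

Let $p_t(i)$ be the prior of packet $i$ times its likelihood after $t$ rounds, and let $\Lambda_t(i)=\ln(p_t(i)/p_t(w))$. With $x_t(i)=S_t(i)-S_t(w)$,

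$$\Lambda_t(i)=\Lambda_{t-1}(i)+\langle x_t(i),Z_t\rangle-\tfrac12|x_t(i)|^2.\tag{2}$$

Let $\tau$ be the first round in which $\hat w_t=w$, so that $q_l=\mathbb P\{\tau>l\}$. For a set $J$ of packets, define

$$\Psi(J)\overset{\text{def}}{=}\max_{i\in J}\min\{1,e^{\Lambda_l(i)}\}.$$

The first step replaces the whole codebook with the packets that the receiver has already tried.

**Lemma 1.** $\pi_l=\mathbb E\big[\mathbf 1\{\tau>1\}\,\Psi(\{\hat w_s: s<\tau,\ s\le l\})\big]$.

*Proof.* Put $\mathcal L_t=\{\hat w_1,\dots,\hat w_t\}$. Since $\hat w_l$ maximizes $p_l$,

$$\pi_l-q_l=\mathbb P\{w\in\mathcal L_l,\ w\ne\hat w_l\}=\int\Big(\sum_{i\in\mathcal L_l}p_l(i)-\max_{i\in\mathcal L_l}p_l(i)\Big),$$

the integral being over the observations. Add the decisions one at a time and use $u+v-\max\{u,v\}=\min\{u,v\}$. The integrand becomes

$$\sum_{t=2}^l\mathbf 1\{\hat w_t\notin\mathcal L_{t-1}\}\min\Big\{p_l(\hat w_t),\max_{i\in\mathcal L_{t-1}}p_l(i)\Big\}.$$

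As $\tau=t$ means $w=\hat w_t\notin\mathcal L_{t-1}$, the $t$th term integrates to $\mathbb E[\mathbf 1\{\tau=t\}\Psi(\mathcal L_{t-1})]$. Finally, $\Psi(\mathcal L_l)=1$ on $\{\tau>l\}$, which accounts for $q_l$. ∎

We next study two wrong packets $a,b$ that are both ahead of the true one. In view of Eq. (2), let $Z$ be a standard Gaussian vector and set

$$V_i(z)=\theta_i+\langle x_i,z\rangle-\tfrac12|x_i|^2,\qquad \theta_i\ge0,\quad x_i\ne0,\quad i\in\{a,b\}.$$

**Lemma 2.** *If $U=\max\{V_a(Z),V_b(Z)\}$, then $\mathbb E[\min\{1,e^U\}]\le2\,\mathbb P\{U>0\}$.*

*Proof.* By continuity, assume $x_a\ne x_b$. Let $\mathcal R_a=\{V_b<V_a<0\}$ and $\mathcal R_b=\{V_a<V_b<0\}$. Let $\sigma_i$ be the reflection in the hyperplane $V_i=0$. For $z\in\mathcal R_i$ and $u=-V_i(z)$, we have $\sigma_iz=z+2ux_i/|x_i|^2$, whence

$$V_i(\sigma_iz)=u>0,\qquad \phi(\sigma_iz)=\phi(z)\,e^{-u+2u\theta_i/|x_i|^2}\ge\phi(z)\,e^{V_i(z)}.$$

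Suppose $y\in\sigma_a\mathcal R_a\cap\sigma_b\mathcal R_b$, and put $u_i=V_i(y)>0$. The conditions $\sigma_iy\in\mathcal R_i$ read

$$u_a+u_b<\frac{2u_a\langle x_a,x_b\rangle}{|x_a|^2},\qquad u_a+u_b<\frac{2u_b\langle x_a,x_b\rangle}{|x_b|^2}.$$

Multiplying them and using the Cauchy–Schwarz inequality gives $(u_a+u_b)^2<4u_au_b$, which is impossible. The two images are thus disjoint subsets of $\{U>0\}$, and $\mathbb E[e^U\mathbf 1\{U<0\}]\le\mathbb P\{U>0\}$. ∎

Lemma 2 will handle the last round. The intermediate rounds require the following planar inequality.

**Lemma 3.** *Let $e_a,e_b$ be linearly independent unit vectors of $\mathbb R^2$ and let $\lambda_a,\lambda_b\ge0$. Put*

$$s_i(z)=\langle e_i,z\rangle-\lambda_i,\qquad\mu_i(z)=\phi(z-\lambda_ie_i)\,n_i(|s_i(z)|),$$

*where $n_i$ is positive and nonincreasing, and has the form $Ce^{-\nu s^2}$ if $\lambda_i>0$. Then, with $\mathcal W=\{s_a>0,\ s_b>0\}$,*

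$$\int_{\mathcal W}\min\{\mu_a,\mu_b\}\le\frac12\int_{\mathbb R^2}\min\{\mu_a,\mu_b\}.$$

*Proof.* Label the indices so that $\lambda_a\ge\lambda_b$, and let $\psi\in(0,\pi)$ be the angle between $e_a$ and $e_b$. Take polar coordinates $(r,\omega)$ about the point $s_a=s_b=0$, with $s_b=r\sin\omega$ and $s_a=r\sin(\omega-\psi)$. Then $\mathcal W=\{\psi<\omega<\pi\}$. Since $\lambda_ie_i$ lies on the line $s_i=0$,

$$\mu_b=C_b(r)\,e^{r\delta_b\cos\omega}\,n_b(r|\sin\omega|),\qquad\delta_b=\frac{\lambda_a-\lambda_b\cos\psi}{\sin\psi}\ge0,$$

$$\mu_a=C_a(r)\,e^{-r\delta_a\cos(\omega-\psi)}\,n_a(r|\sin(\omega-\psi)|),\qquad\delta_a=\frac{\lambda_b-\lambda_a\cos\psi}{\sin\psi}.$$

We prove the inequality on each circle of radius $r$.

If $\psi\ge\pi/2$, then $\delta_a\ge0$, and on $\mathcal W$ we have $\cos\omega\le0\le\cos(\omega-\psi)$. The map $\omega\mapsto\omega+\pi$ sends $\mathcal W$ into its complement and decreases neither $\mu_a$ nor $\mu_b$. This settles the case.

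Now let $\psi<\pi/2$. Write $\min\{\mu_a,\mu_b\}=\int_0^\infty\mathbf 1\{\mu_a>u\}\mathbf 1\{\mu_b>u\}\,du$ and fix $u$. The function $f(\omega)=\mathbf 1\{\mu_b>u\}$ is even and nonincreasing on $[0,\pi/2]$. It also satisfies $f(\pi-\omega)\le f(\omega)$ on that interval.

The set $\{\mu_a>u\}$ is, up to endpoints, a union of two disjoint arcs centered at $\psi$ and $\psi+\pi$, possibly empty. Indeed, if $\lambda_a>0$, then $\ln\mu_a$ is a convex quadratic in $\cos(\omega-\psi)$. If $\lambda_a=0$, then $\delta_a=0$ and $\mu_a$ is nondecreasing in $|\cos(\omega-\psi)|$. It thus suffices to show that, on each arc, at most half of the integral of $f$ comes from $\mathcal W$.

Consider the arc centered at $\psi+\pi$. The map $\omega\mapsto-\omega$ preserves $f$, sends $\mathcal W$ into its complement, and brings points of $\mathcal W$ closer to the center of the arc. The claim follows for this arc.

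The arc centered at $\psi$ meets $\mathcal W$ in an interval $(\psi,\psi+\alpha)$ with $\alpha\le\pi-\psi$. It also contains $(\psi-\alpha,\psi)$, which misses $\mathcal W$. Since $f$ is even,

$$\int_\psi^{\psi+\alpha}f-\int_{\psi-\alpha}^{\psi}f=\int_{\alpha-\psi}^{\alpha+\psi}f-\int_{-\psi}^{\psi}f.\tag{3}$$

Let $\bar f$ be the $\pi$-periodic function equal to $f$ on $[-\pi/2,\pi/2]$. Then $f\le\bar f$, with equality on $[-\psi,\psi]$. Among intervals of length $2\psi<\pi$, the one centered at $0$ maximizes the integral of $\bar f$. Hence Eq. (3) is nonpositive. ∎

We can now show that one intermediate round costs at most a factor of two.

**Lemma 4.** *Let $Z'$ be a standard Gaussian vector independent of $Z$, and let $x'_a,x'_b\neq0$. Define the events*

$$G_i=\{V_i(Z)>0\},\qquad F_i=\{V_i(Z)+\langle x_i',Z'\rangle-\tfrac12|x_i'|^2>0\}.$$

*Then $\mathbb P\{F_a\cup F_b\}\le2\,\mathbb P\{(F_a\cap G_a)\cup(F_b\cap G_b)\}$.*

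*Proof.* By projection, we may take $Z$ and $Z'$ two-dimensional. By continuity, we may take $x_a,x_b$ linearly independent. We must show $\mathbb E[\Delta]\le0$, where

$$\Delta=\mathbf 1_{F_a\cup F_b}-2\cdot\mathbf 1_{(F_a\cap G_a)\cup(F_b\cap G_b)}.$$

Two operations cannot decrease $\Delta$. One is shrinking $G_i$. The other is removing from $F_i$ points of $G_i$, because $\Delta$ takes its least value $-1$ on $F_i\cap G_i$.

As in Craig's formula [7], write $Z'=|Z'|v$. In two dimensions, $T=e^{-|Z'|^2/2}$ is uniform on $(0,1)$ and independent of $v$. Condition on $v$, and put

$$\zeta_i=\langle x_i',v\rangle,\qquad h_i=\tfrac12(|x_i|^2+|x_i'|^2)-\theta_i.$$

If $\zeta_i\le0$, then $F_i\subset G_i$, and we replace $F_i$ with the empty set. If $\zeta_i>0$, then $F_i=\{T<k_i(Z)\}$ almost surely, where

$$k_i(z)=\exp\Big(-\frac{(h_i-\langle x_i,z\rangle)_+^2}{2\zeta_i^2}\Big).$$

In this case define

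$$e_i=\frac{x_i}{|x_i|},\qquad\lambda_i=\frac{|x_i|\,(h_i)_+}{|x_i|^2+\zeta_i^2},\qquad s_i(z)=\langle e_i,z\rangle-\lambda_i.$$

Since $\zeta_i\le|x_i'|$ and $\theta_i\ge0$,

$$|x_i|\lambda_i\ge\frac{|x_i|^2h_i}{|x_i|^2+|x_i'|^2}\ge\tfrac12|x_i|^2-\theta_i.$$

Therefore $\{s_i(Z)>0\}\subset G_i$. We replace $G_i$ with this smaller event, and $k_i$ with

$$\tilde k_i(z)=\begin{cases}\exp\big(-(h_i-\langle x_i,z\rangle)^2/(2\zeta_i^2)\big),&h_i>0,\\[2pt]\exp\big(-(h_i+|x_i||s_i(z)|)_+^2/(2\zeta_i^2)\big),&h_i\le0.\end{cases}$$

This is allowed, because $\tilde k_i\le k_i$ everywhere, with equality on $\{s_i\le0\}$.

The function $\mu_i=\phi\tilde k_i$ has the form required in Lemma 3. For $h_i\le0$ this is immediate, as $\lambda_i=0$. For $h_i>0$, completing the square gives $n_i(s)=C\exp(-|x_i|^2s^2/(2\zeta_i^2))$. In particular, $\mu_i$ has half of its mass on $\{s_i>0\}$. Set $\mu_i=0$ if $\zeta_i\le0$. Integrating over $T$, we get

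$$\mathbb E[\Delta\mid v]\le\int\max\{\mu_a,\mu_b\}-2\int\max\{\mu_a\mathbf 1_{s_a>0},\ \mu_b\mathbf 1_{s_b>0}\}=2\int_{\mathcal W}\min\{\mu_a,\mu_b\}-\int\min\{\mu_a,\mu_b\}.$$

The last expression vanishes if some $\mu_i$ is zero. Otherwise it is nonpositive by Lemma 3. ∎

We return to the code. Let $\mathcal F_s$ be generated by $w,Y_1,\dots,Y_s$. On $\{\tau>s\}$, let $J$ be an $\mathcal F_s$-measurable set of one or two packets, each with $\Lambda_s(i)>0$. We claim that

$$\mathbb E[\Psi(J)\mid\mathcal F_s]\le2^{l-s}\,\mathbb P\{\tau>l\mid\mathcal F_s\}.\tag{4}$$

This is trivial for $s=l$. For $s\le t<l$, let $K_t$ be the event that some $i\in J$ has $\Lambda_r(i)>0$ for all $r\in\{s,\dots,t\}\cup\{l\}$. Lemma 2, with rounds $s+1,\dots,l$ merged, gives $\mathbb E[\Psi(J)\mid\mathcal F_s]\le2\,\mathbb P\{K_s\mid\mathcal F_s\}$.

For $s<t<l$, apply Lemma 4 to the members of $J$ that have stayed ahead through round $t-1$. Here $Z$ is the noise of round $t$, $Z'$ is the noise of the later rounds, and $a=b$ if only one member remains. This gives $\mathbb P\{K_{t-1}\mid\mathcal F_{t-1}\}\le2\,\mathbb P\{K_t\mid\mathcal F_{t-1}\}$, which is trivial if none remains. Since $K_{l-1}\cap\{\tau>s\}$ implies $\tau>l$, Eq. (4) follows.

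Next, consider the first decision. Define

$$A_s=\{\Lambda_t(\hat w_1)>0\text{ for }1\le t\le s\},\qquad\beta_s=\mathbb E[\mathbf 1_{A_s}\Psi(\{\hat w_1\})].$$

Note that $A_1=\{\tau>1\}$ and $A_s\subset\{\tau>s\}$. Given $\mathcal F_1$ and on $A_1$, the variables $u_t=\Lambda_t(\hat w_1)$ have independent $\mathcal N(-v_t/2,v_t)$ increments, with $v_t=|x_t(\hat w_1)|^2$. The density of $(u_2,\dots,u_l)$, multiplied by $\min\{1,e^{u_l}\}$, is proportional to

$$\exp\Big(-\frac{|u_l|}2-\sum_{t=2}^l\frac{(u_t-u_{t-1})^2}{2v_t}\Big).$$

Replace $u_t$ with $|u_t|$ for $t\le s$, and with $\operatorname{sign}(u_s)u_t$ for $t>s$. This does not decrease the expression above. It maps each of the $2^{s-1}$ sign patterns of $(u_2,\dots,u_s)$ isometrically onto the all-positive one. Together with Eq. (4) at $s=1$, this gives

$$\beta_s\ge2^{1-s}\beta_1,\qquad\beta_1\le2^{l-1}q_l.\tag{5}$$

We now pair every later decision with the first one. By Lemma 1,

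$$\pi_l\le\beta_1+\sum_{s=2}^l\mathbb E\Big[\mathbf 1\{\tau>s\}\big(\Psi(\{\hat w_1,\hat w_s\})-\Psi(\{\hat w_1\})\big)\Big].$$

On $A_s$, apply Eq. (4) with $J=\{\hat w_1,\hat w_s\}$. On $\{\tau>s\}\setminus A_s$, bound the difference by $\Psi(\{\hat w_s\})$ and apply Eq. (4) with $J=\{\hat w_s\}$. The $s$th term is thus at most $2^{l-s}q_l-\beta_s$. Using both parts of Eq. (5) and $\sum_{s=2}^l2^{1-s}<1$,

$$\pi_l\le\beta_1+\sum_{s=2}^l2^{1-s}\big(2^{l-1}q_l-\beta_1\big)\le2^{l-1}q_l.$$

It remains to remove the temporary assumptions. If the prior probabilities are pairwise distinct, ties have probability zero for any signals. Then $\pi_l$ and $q_l$ are continuous in the signals, so the inequality extends to all of them. Now let a strictly decreasing prior tend to the uniform one. The decisions converge to the ML decisions with our tie rule. Averaging over the fading, we have proved the following.

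**Theorem 1.** *In Setting A, for every code and every $l\ge1$,*

$$2^{1-l}\,\pi_l\le q_l\le\pi_l.$$

Thus, in Setting A, any converse bound on the block error probability of the full codeword, divided by $2^{L-1}$, bounds the residual error $q_L$ from below. Moreover, $q_L$ and $\pi_L$ have the same diversity order. They also have the same error exponent whenever $L$ is negligible compared with the block length.

**Remark 1.** The average over $w$ is essential. Take $S_1(1)=S_2(1)=0$ and, for $i>1$, $S_1(i)=\sigma\in\mathbb R$ and $S_2(i)=\sigma'\mathbf e_i$ with orthonormal $\mathbf e_i$. Let $\sigma'\to\infty$ with $M\,\mathrm Q(\sigma'/2)\to1$, where $\mathrm Q$ is the Gaussian tail function. With $\Lambda\sim\mathcal N(-\sigma^2/2,\sigma^2)$,

$$\mathbb P\{\mathcal E_2\mid w=1\}\to\mathbb E\big[1-\exp(-e^{\Lambda/2})\big]\ge\tfrac12(1-e^{-1})\,e^{-\sigma^2/8}.$$

On the other hand, $\mathbb P\{\mathcal E_1\mid w=1\}=\mathrm Q(\sigma/2)\le e^{-\sigma^2/8}/\sigma$. The ratio for this packet is therefore unbounded as $\sigma\to\infty$. In particular, Lemma 4 fails for many competitors, which is why we treated them two at a time.

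**Remark 2.** Some assumption on the channel is needed. Take two packets and binary outputs. In round 1, packet 1 always yields $0$, and packet 2 yields $0$ with probability $1/2$. In round 2, packet 2 always yields $0$, and packet 1 yields $0$ with probability $1/4$. ML decoding then gives $q_2=0$ and $\pi_2=1/8$.

## 4. CHASE COMBINING AND HIGH-SNR BEHAVIOR

In Setting B, the classical cycle lemma [8] gives a better constant. On $\mathcal E_l$, let $i=\hat w_l$, $\xi_t=\mathsf d(O_t,i)-\mathsf d(O_t,w)$ and $\Sigma=\sum_{t\le l}\xi_t$. Then $\Sigma\ge0$, and $\Sigma>0$ unless $i<w$.

Rotate the $l$ rounds so as to start just after an index $j\in\{0,\dots,l-1\}$ minimizing $\sum_{t\le j}(\xi_t-\Sigma/l)$. Every partial sum of length $r$ is then at least $r\Sigma/l$. Hence $i$ is preferred to $w$ at all $l$ attempts on the rotated sequence. So $\mathcal E_l$ is covered by $l$ events of probability $q_l$, which proves the following.

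**Theorem 2.** *In Setting B, $\pi_l/l\le q_l\le\pi_l$ for every code and every $l\ge1$.*

We now compute the ratio at high SNR. Consider a binary linear scheme with BPSK, ML decoding and an independent Rayleigh coefficient for each coded bit. For a nonzero packet $c$, let $D_t(c)$ be the Hamming weight of its first $t$ transmissions. Put $d_t=\min_{c\ne0}D_t(c)$, assume $d_1\ge1$, and let $\mathcal A_l=\{c:D_l(c)=d_l\}$. By symmetry, we may assume that the zero packet is sent.

The statistic of one bit is $\mathrm{Re}\big(\bar h(\sqrt{\mathrm{SNR}}\,h+z)\big)$, with $h,z$ independent and $\mathcal{CN}(0,1)$. This is a Hermitian form with eigenvalues $(\sqrt{\mathrm{SNR}}\pm\sqrt{1+\mathrm{SNR}})/2$. Up to a positive factor, it is therefore distributed as $(1-\epsilon)\xi-\epsilon\xi'$, where $\xi,\xi'$ are independent unit exponentials and

$$\epsilon=\frac12\Big(1-\sqrt{\frac{\mathrm{SNR}}{1+\mathrm{SNR}}}\Big)\sim\frac1{4\,\mathrm{SNR}}.$$

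Order the support of $c$ by transmission time. The partial sums of $(1-\epsilon)\xi$ and of $\epsilon\xi'$ along it form two Poisson processes. Each point of their superposition belongs to the first with probability $\epsilon$, independently. So the event $B_t(c)$ that $c$ beats the zero packet after round $t$ occurs exactly when at least $D_t(c)$ of the first $2D_t(c)-1$ such trials succeed.

Let $N(c)$ count the binary words of length $2D_l(c)-1$ and weight $D_l(c)$ that have at least $D_t(c)$ ones among their first $2D_t(c)-1$ letters, for every $t\le l$. Writing $D=D_l(c)$, we obtain

$$\mathbb P\Big\{\bigcap_{t\le l}B_t(c)\Big\}=N(c)\,\epsilon^{D}+O(\epsilon^{D+1}),\qquad\mathbb P\{B_l(c)\}=\binom{2D-1}{D}\epsilon^{D}+O(\epsilon^{D+1}).\tag{6}$$

Assume now that

$$D_t(c)<2d_t\quad\text{for all }c\in\mathcal A_l\text{ and }t\le l.\tag{7}$$

This always holds for CC-HARQ, and for schemes with two codewords. Take $c\in\mathcal A_l$ and $c'\notin\{0,c\}$. Over the first $t$ rounds, the support of $c'$ is not contained in that of $c$, since otherwise $D_t(c)=D_t(c')+D_t(c+c')\ge2d_t$.

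Adding the inequalities that define $B_l(c)$ and $B_t(c')$ thus gives $(1-\epsilon)\sum\xi<2\epsilon\sum\xi'$, with sums over at least $d_l+1$ positions. Hence $\mathbb P\{B_l(c)\cap B_t(c')\}=O(\epsilon^{d_l+1})$. Packets outside $\mathcal A_l$ also contribute only $O(\epsilon^{d_l+1})$ to $\mathcal E_l$. Since $\mathcal E_t=\bigcup_{c\ne0}B_t(c)$, summing Eq. (6) over $\mathcal A_l$ proves the following.

**Theorem 3.** *For a binary linear scheme with $d_1\ge1$ satisfying (7), with BPSK and ML decoding over fast Rayleigh fading, as $\mathrm{SNR}\to\infty$,*

$$q_l\sim\frac{\sum_{c\in\mathcal A_l}N(c)}{(4\,\mathrm{SNR})^{d_l}},\qquad\frac{\pi_l}{q_l}\to\frac{|\mathcal A_l|\binom{2d_l-1}{d_l}}{\sum_{c\in\mathcal A_l}N(c)}.$$

**Corollary 1.** *The constants in Theorems 1 and 2 are the best possible for every $l$.*

*Proof.* Take two codewords with $D_t=dT_t$, for integers $0<T_1<\dots<T_l$. By Theorem 3, $q_l/\pi_l$ tends to the probability that a uniform simple walk from $0$ to $1$ in $2D_l-1$ steps is positive at all times $2D_t-1$. As $d\to\infty$, this tends to the probability that a Brownian bridge is positive at the times $T_t/T_l$, $t<l$.

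For CC-HARQ, $T_t=t$. The $l$ increments of the bridge are exchangeable, and almost surely exactly one of their rotations has positive proper partial sums. The probability is thus $1/l$.

For IR-HARQ, take $T_t=b^t$. The correlations between the $l-1$ values of the bridge are at most $b^{-1/2}$. The probability therefore tends to $2^{1-l}$ as $b\to\infty$. ∎

Widely separated rounds are also the extremal regime stated for pairwise errors in [6, Prop. 3].

## 5. CONSEQUENCES FOR POWER AND BANDWIDTH ALLOCATION

Consider $K$ links with fixed coding and modulation. Link $k$ has bandwidth fraction $\gamma_k$, symbol energy $E_k$ and SNR $G_kE_k$. Its goodput $\eta_k$ is given by Eq. (1).

**Problem 1.** *Minimize $\sum_k\gamma_kE_k$ over positive $\gamma_k,E_k$, subject to $\eta_k\ge\eta_k^{(0)}$, $\gamma_kE_k\le Q_k^{(0)}$ and $\sum_k\gamma_k\le1$.*

The algorithm of [4] solves the *surrogate* problem in which each $q_{k,l}$ is replaced with a fitted upper bound $g_{k,l}/(G_kE_k)^{d_{k,l}}$ on $\pi_{k,l}$. Assume that every link is in Setting A or B. Put $\kappa_{k,l}=l$ in Setting B, and $\kappa_{k,l}=2^{l-1}$ otherwise.

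**Corollary 2.** *Let $\{\gamma_k,E_k\}$ be any feasible point of Problem 1, for instance an optimal one. Suppose that at this point the fitted curves exceed the $\pi_{k,l}$ by a factor of at most $\alpha\ge1$. Define*

$$\rho=\max_{k,\ l\le L}(\alpha\kappa_{k,l})^{1/d_{k,l}}.$$

*Then the surrogate problem with power caps $\rho Q_k^{(0)}$ is feasible, and its optimal sum power is at most $\rho\sum_k\gamma_kE_k$.*

*Proof.* By Theorems 1 and 2,

$$\frac{g_{k,l}}{(\rho G_kE_k)^{d_{k,l}}}\le\frac{\pi_{k,l}(G_kE_k)}{\kappa_{k,l}}\le q_{k,l}(G_kE_k).$$

Eq. (1) is nonincreasing in each $q_l$, so $\{\gamma_k,\rho E_k\}$ is feasible for that surrogate problem. ∎

If $d_{k,l}\ge ld$ for all $k$ and $l$, then $\rho\le(2\alpha)^{1/d}$. If all links are also in Setting B, then $\rho\le(3^{1/3}\alpha)^{1/d}$, because $l^{1/l}\le3^{1/3}$. Neither bound depends on $K$, $L$ or the packet length.

## 6. NUMERICAL RESULTS

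Consider CC-HARQ in the setting of Theorem 3, with a code of minimum distance $d$. The count $N(c)$ takes the same value $N_l$ for all $c\in\mathcal A_l$. Sparre Andersen's identity [9] states that, for a random walk $\Sigma_j$ with i.i.d. steps, the probabilities $P_l=\mathbb P\{\Sigma_1<0,\dots,\Sigma_l<0\}$ satisfy $lP_l=\sum_{j=1}^l\mathbb P\{\Sigma_j<0\}P_{l-j}$, with $P_0=1$. Comparing leading terms in Eq. (6) gives

$$lN_l=\sum_{j=1}^l\binom{2jd-1}{jd}N_{l-j},\qquad N_0=1.$$

The high-SNR ratio is $\binom{2ld-1}{ld}/N_l$, so it depends on the code only through $d$. Table 1 lists its values.

| | $l=2$ | $l=3$ | $l=4$ |
|---|---|---|---|
| $d=1$ | 1.50 | 2.00 | 2.50 |
| $d=5$ | 1.71 | 2.42 | 3.14 |
| $d=10$ | 1.78 | 2.57 | 3.36 |
| Bound of Theorem 2 | 2 | 3 | 4 |

**Table 1.** High-SNR limit of $\pi_l/q_l$ (CC-HARQ, BPSK, fast Rayleigh fading)

For these schemes the usual bound does not become exact at high SNR, and at $d=10$ it is already close to its worst case. Its cost in power is nevertheless small. With $d=10$ and curves fitted to within $\alpha=2$, Corollary 2 bounds both the power loss and the relaxation of the caps by $0.5$ dB.

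## 7. CONCLUSION

We determined how much the last-round error probability can overstate the joint failure probability of Type-II HARQ. The worst factor is exactly $2^{l-1}$ under ML decoding in Gaussian noise with fading known to the receiver. It is exactly $l$ for Chase combining with i.i.d. rounds and an additive metric. These bounds turn a standard approximation into a guarantee for power and bandwidth allocation. They do not cover iterative decoders, or IR-HARQ with BICM metrics that differ from the ML metric.

## 8. REFERENCES

[1] S. Kallel, "Analysis of a type II hybrid ARQ scheme with code combining," IEEE Trans. Commun., vol. 38, no. 8, 1990.

[2] J. Gu, Y. Zhang, and D. Yang, "Modeling conditional FER for hybrid ARQ," IEEE Commun. Letters, vol. 10, no. 5, 2006.

[3] H. Long et al., "Analysis of conditional error rate and combining schemes in HARQ," IEEE Trans. Signal Process., vol. 60, no. 5, 2012.

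[4] N. Ksairi, P. Ciblat, and C. J. Le Martret, "Optimal resource allocation for Type-II HARQ based OFDMA ad hoc networks under individual rate and power constraints," in IEEE ICASSP, 2014.

[5] C. J. Le Martret, A. Le Duc, S. Marcille, and P. Ciblat, "Analytical performance derivation of hybrid ARQ schemes at IP layer," IEEE Trans. Commun., vol. 60, no. 5, pp. 1305-1314, 2012.

[6] R. Sassioui, E. Pierre-Doray, L. Szczecinski, and B. Pelletier, "Modelling decoding errors in HARQ," arXiv:1512.02511, 2015.

[7] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in IEEE MILCOM, 1991.

[8] F. Spitzer, "A combinatorial lemma and its application to probability theory," Trans. Amer. Math. Soc., vol. 82, pp. 323-339, 1956.

[9] E. Sparre Andersen, "On the fluctuations of sums of random variables II," Math. Scand., vol. 2, pp. 195-223, 1954.
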